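\documentclass[11pt]{article}

\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumptions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ao}{\mathbf{A}}
\newcommand{\Bo}{\mathbf{B}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\reg}{\mathcal{R}}
\newcommand{\tik}{\mathcal{T}}
\newcommand{\cov}{\mathcal{N}}
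\newcommand{\good}{\mathcal{G}}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}
\allowdisplaybreaks

\title{Compensation of discretization errors by learned regularizers in Tikhonov regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known convergence rates for discretized NETT (network Tikhonov) regularization require an operator error of the order of the data noise. We determine how far this can be relaxed by adapting the regularizer to the discretization, in Hilbert spaces and for the least squares discrepancy. Consider a linear problem with singular values of order $j^{-a}$, signals in a Sobolev ellipsoid of order $s$, and linear discretizations with error $\varepsilon$ in operator norm. Allow failure on a fixed small fraction $p>0$ of the signals. In the worst case over signal distributions and discretizations, the smallest attainable contribution of $\varepsilon$ to the reconstruction error has the order $\varepsilon^{s/(a+s)}$ if one regularizer must serve all discretizations, $\varepsilon^{\min\{s/a,1\}}$ for adapted convex regularizers, and $\varepsilon^{\min\{s/a,(s+1)/(a+1)\}}$ for adapted non-convex regularizers. We also treat non-linear problems that are Lipschitz stable on a compact $d$-dimensional signal class. There, the effect of an operator error with relative Lipschitz constant $\varepsilon$ on the recovery of the discretized signal can be reduced to the order $\varepsilon\exp(-cp/\sqrt{\varepsilon d})$. For even $d$, a lower bound of the same form holds for every regularizer on a linear example.
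\end{abstract}

\section{Introduction}

We study the reconstruction of a signal $x$ from data $y$ satisfying
\begin{equation}\label{eq:ip}
  \norm{y-\Ao x}\le\delta\,,
\end{equation}
where $\Ao$ is a linear or non-linear operator between real separable Hilbert spaces $\X$ and $\Y$. As usual in learned reconstruction, $x$ is drawn from a probability measure $\mu$ on a class $\M\subseteq\X$. Computations use an approximation $\Ao_n$ of $\Ao$, whose cost grows with its accuracy. We ask how accurate $\Ao_n$ has to be when the regularizer may be learned.

\subsection*{Learned regularizers and discretization}

In the NETT approach \cite{li}, a trained network defines the term $\reg$ in the Tikhonov functional. With the discrete operator and the least squares discrepancy, this functional is
\begin{equation}\label{eq:tik}
  \tik_y(z)=\tfrac12\norm{\Ao_n z-y}^2+\reg(z)\,.
\end{equation}
We call any $\reg\colon\X\to[0,\infty]$ that is not identically $\infty$ a regularizer. It includes the regularization parameter, and a discrete solution space $\X_n$ is imposed by setting $\reg=\infty$ outside $\X_n$.

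Antholzer and Haltmeier \cite{ah} analyzed discrete NETT, extending the theory of \cite{poeschl} for a fixed convex regularizer. Since training takes place after discretization, they let the regularizer be non-convex and depend on $n$. Their estimate treats this dependence as one more perturbation. It retains the rate of the exact method if, among other conditions, the operator error is at most of the order of the noise.

A regularizer trained for a given $\Ao_n$ might, however, counteract the error of $\Ao_n$. It is not clear how well this can work, because $\reg$ does not see the data. In particular, the map $y\mapsto\Ao_n z$ defined by minimizing \eqref{eq:tik} is always a subgradient of a convex function, whereas the desired map $\Ao x\mapsto\Ao_n x$ usually is not.

\subsection*{Main results}

Given $\delta\ge0$ and a failure probability $p\in[0,1)$, let $\err(\reg,\Ao_n,\mu)$ be the infimum of all $e\ge0$ with the following property. There is a Borel set $\good\subseteq\M$ with $\mu(\good)\ge1-p$ such that, for all $x\in\good$ and all $y$ satisfying \eqref{eq:ip}, the functional $\tik_y$ has a minimizer and every minimizer $z$ satisfies $\norm{z-x}\le e$.

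Our first main result, Theorem~\ref{thm:main}, concerns injective linear operators with singular values $\sigma_j\asymp j^{-a}$, the class $\M=\{\sum j^{2s}x_j^2\le1\}$ in the singular basis, and linear discretizations with $\norm{\Ao_n-\Ao}\le\varepsilon$. For fixed $p\in(0,1/200]$, the best error in the worst case over $\mu$ and $\Ao_n$ has the exact order $\delta^{s/(a+s)}+\varepsilon^{\gamma}$, with the following exponents.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l}
Regularizer & Exponent $\gamma$\\ \hline
arbitrary, but the same for all $\Ao_n$ & $s/(a+s)$\\
convex and adapted to $\Ao_n$ & $\min\{s/a,\,1\}$\\
arbitrary and adapted to $\Ao_n$ & $\min\{s/a,\,(s+1)/(a+1)\}$
\end{tabular}
\end{center}
The first line is the classical rate. It shows that the condition $\varepsilon\lesssim\delta$ is necessary without adaptation. Adapted convex regularizers relax this condition but saturate at $\varepsilon$. Non-convex regularizers do not saturate: for $s>a$ and exact data, the reconstruction error is of smaller order than the error of the operator that is used. The theorem also gives the exact dependence on $p$. The advantage of non-convexity disappears when $p\lesssim\sqrt\varepsilon$.

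The second main result concerns $d$-dimensional signal classes and allows non-linear operators. Suppose that the problem is Lipschitz stable on $\M$ and that the operator error is an $\varepsilon$-Lipschitz function of the exact data. We add a correction, built from finitely many training pairs, to the squared distance from the discretized class. The resulting regularizer recovers the projection of $x$ onto $\X_n$, with probability $1-p$, up to an error of order
\begin{equation}\label{eq:root}
  \delta+\varepsilon\exp\bigl(-cp/\sqrt{\varepsilon d}\bigr)\,;
\end{equation}
see Corollary~\ref{cor:rate}. Thus an accuracy $\varepsilon$ of order $p^2/(d\log^2(1/\delta))$ can replace the accuracy $\delta$. Corollary~\ref{cor:sharp} shows, for even $d$ and $p\le1/200$, that the second term in \eqref{eq:root} is optimal in $\varepsilon$, $p$ and $d$, up to universal constants in the prefactor and in the exponent. This sharp dependence on the dimension is the source of the exponent $(s+1)/(a+1)$.

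\subsection*{Related work}

Variational regularization with inexact operators and a given regularizer is studied in \cite{bungert,burger,poeschl}. For discretizations obtained by orthogonal projection, the exponent $\min\{s/a,1\}$ appears in the estimates of Plato and Vainikko \cite{plato}. The second line of the table shows that an adapted convex regularizer achieves it for every linear perturbation, and that convexity permits no more. The approximation error method \cite{kaipio} and learned operator corrections \cite{hauptmann,lunz} compensate model errors by changing the discrepancy term. Our lower bounds do not apply to such methods. We are not aware of earlier sharp rates for compensation by the regularizer alone.

The proofs use several known ideas. The relation between non-convex penalties and convex potentials is taken from \cite{gribonval}, which extends \cite{moreau}. Alberti \cite{alberti} discovered that every Borel vector field on a domain of finite measure in $\R^d$ is the gradient of a $C^1$ function outside a small set. Versions with H\"older or Lipschitz gradients are studied in \cite{amm,balogh}, and general measures in \cite{demasi}. Our correction follows this multiscale principle. We combine it with the random partitions of \cite{ckr}, in the form with sampled centers \cite{naortao}, with the telescoping estimate of \cite{frt}, and with Wells' extension theorem \cite{azagra,wells}. The lower bound uses the Gaussian interpolation path of Maurey and Pisier \cite{pisier}. The new tools are the entropy estimate in Proposition~\ref{prop:grad}, which holds for any measure on a compact subset of a Hilbert space, and the converse in Proposition~\ref{prop:rigid}, whose constants do not depend on the dimension.

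\subsection*{Outline}

Section~\ref{sec:upper} constructs the regularizer and proves error estimates. Section~\ref{sec:lower} contains the lower bounds. In Section~\ref{sec:ill} both are applied to ill-posed linear problems, and Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Convergence analysis}\label{sec:upper}

We first approximate the operator error by a gradient field, and then turn its potential into a regularizer.

\subsection{Construction of the correction}

We use the following result of Wells \cite{wells}. An explicit formula for the extension is given in \cite[Theorem~3.4]{azagra}.

\begin{lemma}[Extension of jets]\label{lem:wells}
Let $\good$ be a subset of a Hilbert space $\Y$, let $f\colon\good\to\R$ and $G\colon\good\to\Y$, and let $\lambda>0$. Suppose that for all $u,u'\in\good$,
\[
 f(u')-f(u)-\tfrac12\ip{G(u)+G(u'),u'-u}+\tfrac1{4\lambda}\norm{G(u)-G(u')}^2\le\tfrac\lambda4\norm{u-u'}^2 .
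\]
Then there is $F\in C^1(\Y)$ with $\Lip(\nabla F)\le\lambda$ such that $F=f$ and $\nabla F=G$ on $\good$.
\end{lemma}

Let $K\subseteq\Y$ be compact with diameter at most $D>0$, let $\nu$ be a Borel probability measure on $K$, and let $v\colon K\to\Y$ be continuous. Write $\cov(r)$ for the least number of sets of diameter at most $r$ that cover $K$, and $B(u,r)$ for closed balls. Fix an integer $k\ge0$, put $r_j=2^{-j}D$, and choose $\eta_0,\dots,\eta_k>0$ with
\begin{equation}\label{eq:eta}
 \norm{v(u)-v(u')}\le\eta_j\qquad\text{for $u,u'\in K$ with $\norm{u-u'}\le3r_j$.}
\end{equation}
For a sample size $N\ge1$ we set
\begin{equation}\label{eq:pk}
 \Theta=\sum_{j=1}^k\frac{\eta_j}{r_j}\,,\qquad H=1+\log\cov(r_k/4)\,,\qquad
 p_{k,N}=80\sqrt{\Theta H}+\frac{\cov(r_k/4)}{N}\,.
\end{equation}

\begin{proposition}[Approximation by gradients]\label{prop:grad}
Let $u_1,\dots,u_N$ be independent samples from $\nu$. From the pairs $(u_i,v(u_i))$ and independent random numbers one can construct a set $\good\subseteq\Y$ and a function $F\in C^1(\Y)$ with $\Lip(\nabla F)\le1/4$ such that
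\[
 \norm{\nabla F(u)-v(u)}\le\eta_k\quad\text{for }u\in\good\cap K\,,\qquad \E\,\nu(K\setminus\good)\le p_{k,N}\,.
\]
\end{proposition}

\begin{proof}
For $k=0$ take $F(u)=\ip{v(u_1),u}$ and $\good=\Y$. If $p_{k,N}\ge1$ take $F=0$ and $\good=\emptyset$. Otherwise put
\[
 \gamma=4\sqrt{\Theta/H}\,,\qquad g_j=\gamma r_j\,,\qquad b_j=g_j^2/64\qquad(1\le j\le k)\,.
\]
Since $H\ge1$ and $\sqrt{\Theta H}<1/80$, we have $\gamma\le1/4$ and $\eta_j/g_j\le\Theta/\gamma\le1/64$.

\emph{Step 1: The jet.} Draw $\rho_j$ uniformly from $[r_j/2,r_j]$ and $\xi_j$ uniformly from $[0,1]$, all independently. Call $u\in\Y$ padded if, for every $1\le j\le k$, the ball $B(u,\rho_j+g_j)$ contains a sample and the first such sample lies in $B(u,\rho_j-g_j)$. Let $c_j(u)$ be the first sample in $B(u,\rho_j)$, and let $c_0(u)=u_1$. If $u$ is padded, then $c_j$ is defined and constant on $B(u,g_j)$. For padded $u$ set
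\[
 G_j(u)=v(c_j(u))-v(c_{j-1}(u))\,,\qquad
 f_j(u)=b_j\operatorname{frac}\bigl(\ip{G_j(u),u}/b_j+\xi_j\bigr)\,,
\]
where $\operatorname{frac}$ is the fractional part. The two centers have distance at most $3r_j$, so $\norm{G_j(u)}\le\eta_j$. Let $\good$ consist of the padded points that satisfy
\begin{equation}\label{eq:saw}
 \eta_jg_j<f_j(u)<b_j-\eta_jg_j\qquad\text{for all }1\le j\le k\,.
\end{equation}
On $\good$ define
\[
 f(u)=\ip{v(u_1),u}+\sum_{j=1}^kf_j(u)\,,\qquad G(u)=v(u_1)+\sum_{j=1}^kG_j(u)=v(c_k(u))\,.
\]
By \eqref{eq:eta} we have $\norm{G-v}\le\eta_k$ on $\good\cap K$.

\emph{Step 2: Extension.} Let $u,u'\in\good$ and $t=\norm{u-u'}$. If $g_j\ge t$, then both $c_j$ and $c_{j-1}$ agree at $u$ and $u'$. Hence $G_j(u')=G_j(u)$, and \eqref{eq:saw} gives $f_j(u')-f_j(u)=\ip{G_j(u),u'-u}$. For the remaining indices we use $\sum_{g_j<t}g_j\le2t$ and $\sum_{g_j<t}g_j^2\le4t^2/3$. This yields
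\begin{gather*}
 \norm{G(u)-G(u')}\le\sum_{g_j<t}2\eta_j\le\frac t{16}\,,\\
 \abs*{f(u')-f(u)-\tfrac12\ip{G(u)+G(u'),u'-u}}\le\sum_{g_j<t}(b_j+\eta_jt)\le\frac{5t^2}{96}\,.
\end{gather*}
As $5/96+1/256<1/16$, Lemma~\ref{lem:wells} with $\lambda=1/4$ provides $F$.

\emph{Step 3: The exceptional set.} Fix $u$ in the support of $\nu$ and let $m_u(r)=\nu(B(u,r))>0$. Extend the samples to an infinite independent sequence. Given $\rho_j$, the first sample in $B(u,\rho_j+g_j)$ misses $B(u,\rho_j-g_j)$ with probability $1-m_u(\rho_j-g_j)/m_u(\rho_j+g_j)$. Since $1-t\le\log(1/t)$, the unconditional probability is at most
\begin{align*}
 \frac2{r_j}\int_{r_j/2}^{r_j}\log\frac{m_u(\rho+g_j)}{m_u(\rho-g_j)}\,d\rho
 &=\frac2{r_j}\int_{-g_j}^{g_j}\log\frac{m_u(r_j+t)}{m_u(r_j/2+t)}\,dt\\
 &\le4\gamma\log\frac{m_u(r_{j-1})}{m_u(r_{j+2})}\,.
\end{align*}
The sum over $j$ telescopes and is at most $12\gamma\log(1/m_u(r_k/4))$. All these first samples occur among $u_1,\dots,u_N$ as soon as one of $u_1,\dots,u_N$ lies in $B(u,r_k/4)$. This fails with probability $(1-m_u(r_k/4))^N\le1/(Nm_u(r_k/4))$. Given samples and radii for which $u$ is padded, $f_j(u)$ is uniform on $[0,b_j)$. So \eqref{eq:saw} fails with probability at most $\sum_j2\eta_jg_j/b_j=128\,\Theta/\gamma$.

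A partition of $K$ into $\cov(r_k/4)$ Borel sets of diameter at most $r_k/4$ shows that $\int m_u(r_k/4)^{-1}\,d\nu(u)\le\cov(r_k/4)$. Fubini's theorem and Jensen's inequality now give
\[
 \E\,\nu(K\setminus\good)\le12\gamma H+\frac{\cov(r_k/4)}N+\frac{128\,\Theta}\gamma=p_{k,N}\,.\qedhere
\]
\end{proof}

\subsection{Error estimates}

\begin{assumption}[Conditions for the error estimate]\label{ass}\mbox{}
\begin{enumerate}[label=(A\arabic*)]
\item $\M\subseteq\X$ is compact and $\mu$ is a Borel probability measure on $\M$.
\item $\Ao\colon\M\to\Y$ is continuous and injective.
\item $\X_n\subseteq\X$ is a finite dimensional subspace with orthogonal projection $P_n$.
\item $\Ao_n\colon\X_n\to\Y$ is Lipschitz continuous with constant $L>0$.
\end{enumerate}
\end{assumption}

The stability of the exact problem is described by the modulus
\[
 \omega(t)=\sup\{\norm{x-x'}\mid x,x'\in\M,\ \norm{\Ao x-\Ao x'}\le t\}\,.
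\]
We apply Proposition~\ref{prop:grad} with $K=\Ao(\M)$, the image $\nu$ of $\mu$ under $\Ao$, and the operator error
\[
 v(\Ao x)=\Ao_nP_nx-\Ao x\,.
\]
Thus the exact operator is evaluated only in the $N$ training pairs $(x_i,\Ao x_i)$. With the resulting $F$, put $\psi=\frac12\norm{\cdot}^2+F$ and denote its Fenchel conjugate by $\psi^*$. On $\X_n$ define
\begin{equation}\label{eq:reg}
 \reg_n(z)=L^2\dist(z,P_n\M)^2+\psi^*(\Ao_nz)-\tfrac12\norm{\Ao_nz}^2+C_n\,.
\end{equation}
The first term is the idealized NETT regularizer $L^2\norm{z-\Phi(z)}^2$, in which $\Phi$ projects onto the discretized signal class. We regard it as given. The rest is the learned correction.

The function $\psi$ is $\frac34$-strongly convex with a $\frac54$-Lipschitz gradient. Hence $\psi^*$ is $\frac45$-strongly convex with a $\frac43$-Lipschitz gradient. In particular, $\reg_n$ is continuous and $\reg_n(z)\ge\frac9{10}L^2\norm z^2-C(1+\norm z)$ for some $C$. We choose $C_n$ so that $\reg_n\ge0$. The functional \eqref{eq:tik} with $\reg=\reg_n$ then has a minimizer for every $y$.

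\begin{theorem}[Error estimate]\label{thm:error}
Let Assumptions~\ref{ass} hold and let $x\sim\mu$ be independent of the construction of $\reg_n$. With probability at least $1-p_{k,N}$ the following holds for all $\delta\ge0$ and all $y$ satisfying \eqref{eq:ip}. Every $z\in\X_n$ with
\begin{equation}\label{eq:near}
 \tik_y(z)\le\tik_y(P_nx)+\eta_k^2/3\,,
\end{equation}
and in particular every minimizer of $\tik_y$, satisfies
\begin{equation}\label{eq:error}
 \norm{z-P_nx}\le\omega(8\bar\delta)+\bar\delta/L\,,\qquad\text{where }\bar\delta=\tfrac54\delta+\eta_k\,.
\end{equation}
\end{theorem}

\begin{proof}
We may assume $p_{k,N}<1$, so that $\Theta\le1/2$. It suffices to treat the event $\Ao x\in\good$. There $\tilde y=\nabla\psi(y)$ satisfies $\norm{\tilde y-\Ao_nP_nx}\le\bar\delta$. Up to a term independent of $z$,
\[
 \tik_y(z)=h(\Ao_nz)+L^2\dist(z,P_n\M)^2\,,\qquad h(u)=\psi^*(u)+\psi(y)-\ip{u,y}\,.
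\]
The function $h$ attains its minimum $0$ at $\tilde y$, and so $\frac25\norm{u-\tilde y}^2\le h(u)\le\frac23\norm{u-\tilde y}^2$. Choose $x'\in\M$ such that $P_nx'$ is nearest to $z$. Then \eqref{eq:near} gives
\[
 \tfrac25\norm{\Ao_nz-\tilde y}^2+L^2\norm{z-P_nx'}^2\le\bar\delta^2 .
\]
Consequently $\norm{z-P_nx'}\le\bar\delta/L$ and $\norm{\Ao_nP_nx'-\Ao_nP_nx}\le(2+\sqrt{5/2})\bar\delta\le4\bar\delta$. For $t=\norm{\Ao x'-\Ao x}$ we obtain
\[
 t\le4\bar\delta+\norm{v(\Ao x')-v(\Ao x)}\,.
\]
If $t\le r_k$, the last term is at most $\eta_k\le\bar\delta$. Otherwise $r_j<t\le2r_j$ for some $1\le j\le k$, and the last term is at most $\eta_j\le\Theta r_j\le t/2$. In both cases $t\le8\bar\delta$. Thus $\norm{P_nx'-P_nx}\le\omega(8\bar\delta)$, which proves \eqref{eq:error}.
\end{proof}

\begin{remark}[Realization by networks]\label{rem:net}
Take a closed ball in $\X_n\ne\{0\}$ that contains $P_n\M$, and a unit vector $\ee\in\X_n$. On this ball, ReLU networks approximate $z\mapsto z-\sqrt{\reg_n(z)}\,\ee$ uniformly \cite{leshno}. Hence there is a network $\Phi$ for which $\norm{z-\Phi(z)}^2$ differs from $\reg_n(z)$ by at most $\eta_k^2/6$ on the ball. The minimizers over the ball of the corresponding NETT functional satisfy \eqref{eq:near}, so Theorem~\ref{thm:error} applies to them.
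\end{remark}

\subsection{Convergence rates}

\begin{assumption}[Conditions for convergence rates]\label{ass:rate}
There are $d\ge1$ and $\varepsilon>0$ such that:
\begin{enumerate}[label=(R\arabic*)]
\item The covering numbers of $\Ao(\M)$ satisfy $\cov(r)\le(3D/r)^d$ for $0<r\le D$.
\item $\norm{v(\Ao x)-v(\Ao x')}\le\varepsilon\norm{\Ao x-\Ao x'}$ for all $x,x'\in\M$.
\end{enumerate}
\end{assumption}

\begin{corollary}[Root-exponential rate]\label{cor:rate}
Let Assumptions~\ref{ass} and \ref{ass:rate} hold, let $p\in(0,1)$, and choose
\[
 \eta_j=3\varepsilon r_j\,,\qquad k=\Bigl\lfloor\frac p{600\sqrt{\varepsilon d}}\Bigr\rfloor\,,\qquad N\ge\frac{2\,(12\cdot2^k)^d}p\,.
\]
Then the conclusion of Theorem~\ref{thm:error} holds with probability at least $1-p$, and
\[
 \bar\delta\le\tfrac54\delta+6D\varepsilon\,2^{-p/(600\sqrt{\varepsilon d})}\,.
\]
\end{corollary}

\begin{proof}
We have $\Theta=3k\varepsilon$ and $\cov(r_k/4)\le(12\cdot2^k)^d$. For $k\ge1$ this gives $H\le4.2\,kd$. Hence $80\sqrt{\Theta H}\le300k\sqrt{\varepsilon d}\le p/2$, which also holds for $k=0$. So $p_{k,N}\le p$, and it remains to insert $\eta_k=3\varepsilon D2^{-k}$.
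\end{proof}

For Lipschitz stable problems, that is, for $\omega(t)\le Ct$, this is the rate \eqref{eq:root}. One regularizer serves all noise levels.

\begin{remark}[Signal manifolds]
Let $\M$ be a compact $C^1$ submanifold of dimension $d$, let $\Ao$ be bounded, linear and injective on $\X$, and let the $\Ao_n$ be linear with $\Ao_nP_n\to\Ao$ pointwise. The normalized secants $(x-x')/\norm{x-x'}$ of $\M$ have compact closure in the unit sphere. On this closure, $\Ao$ is bounded below and $\Ao_nP_n\to\Ao$ uniformly. Therefore $\omega(t)\le Ct$, condition (R1) holds for large $D$, and (R2) holds with $\varepsilon=\varepsilon_n\to0$. For instance, if $\varepsilon_n=\mathcal O(h^2)$ for a mesh size $h$, the operator error contributes only $\mathcal O(\exp(-cp/h))$ to \eqref{eq:error}. The projection error $\norm{x-P_nx}$ cannot be reduced by any reconstruction in $\X_n$.
\end{remark}

\section{Lower bounds}\label{sec:lower}

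We now show that the skew-symmetric part of the operator error limits every regularizer. In this section $c,C>0$ are universal constants, $d\ge2$ is even, and $J$ is the block diagonal $d\times d$ matrix whose $2\times2$ blocks are rotations by $\pi/2$.

\subsection{Distance from gradient fields}

The first lemma compares a rotation by the angle $t$ with a random perturbation of size $\sqrt t$.

\begin{lemma}[Rotation and diffusion]\label{lem:gauss}
Let $Z,Z'$ be independent standard Gaussian vectors in $\R^d$, let $t_1>0$ and $t_2=\min\{\sqrt{2t_1},\pi/2\}$. For every bounded Borel function $\phi\colon\R^d\to\mathbb C$,
\[
 \E\abs{\phi(\exp(t_1J)Z)-\phi(Z)}^2\le3\,\E\abs{\phi(Z\cos t_2+Z'\sin t_2)-\phi(Z)}^2 .
\]
\end{lemma}

\begin{proof}
Write $\phi=\sum_{q\ge0}\phi_q$, where $\phi_q$ lies in the span of the Hermite polynomials of total degree $q$. The rotations $\exp(tJ)=I\cos t+J\sin t$ act on this span as a unitary group. Since $\phi_q(\exp(tJ)z)$ is a trigonometric polynomial of degree at most $q$ in $t$, the eigenvalues are $\exp(ilt)$ with $\abs l\le q$. So the left-hand side is at most $\sum_{q\ge1}\min\{4,q^2t_1^2\}\norm{\phi_q}_2^2$.

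By Mehler's formula, the expectation on the right equals $2\sum_{q\ge1}(1-\cos^qt_2)\norm{\phi_q}_2^2$. The claim follows from $0\le\cos t_2\le\exp(-t_1)$ and from $\min\{4,t^2\}\le6(1-\exp(-t))$ for $t\ge0$.
\end{proof}

Let $U$ be a standard Gaussian vector in $\R^m$, and let $\Ball$ be the closed ball of radius $80\sqrt m$ around $0$. We consider linear maps $T$ on $\R^m$ such that
\begin{equation}\label{eq:T}
 \norm{T-I}\le1\,,\qquad\Omega=\tfrac12(T-T^*)\text{ has at least $d$ singular values }\ge\theta>0\,.
\end{equation}

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $T$ satisfy \eqref{eq:T}, let $\psi\colon\R^m\to\R$ be convex, and let $\good\subseteq\R^m$ be a Borel set with $\Prob(U\in\Ball\setminus\good)\le p\le1/200$. If $\dist(Tu,\partial\psi(u))\le e$ for all $u\in\good$, then
\[
 e\ge c\,\theta\sqrt d\,\exp\bigl(-Cp/\sqrt{\theta d}\bigr)\,.
\]
\end{proposition}

\begin{proof}
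It suffices to consider $e>0$.

\emph{Step 1: Reduction to a Lipschitz field.} The proximal map $\Pi=(I+\partial\psi)^{-1}$ is $1$-Lipschitz and is the gradient of a $C^1$ function $F_0$ \cite{moreau}. Put
\[
 w(u)=(I+T)^*\bigl(\Pi(u+Tu)-u\bigr)\,.
\]
Since $\norm{I+T}\le3$, the field $w$ is $12$-Lipschitz. Since $\Pi(u+u^*)=u$ for $u^*\in\partial\psi(u)$, we have $\norm w\le3e$ on $\good$. Moreover,
\[
 w(u)=\nabla F(u)+\Omega u\,,\qquad F(u)=F_0(u+Tu)-\tfrac12\ip{u+Tu,u}\,.
\]
Define the truncated mean
\[
 \mathfrak m(\lambda)=\E\bigl[\norm{w(U)}\,\one\{U\in\Ball,\ \norm{w(U)}\le\lambda\}\bigr]\,.
\]
In Steps 2 and 3 we prove, with a universal $c_1>0$, that
\begin{equation}\label{eq:scale}
 \mathfrak m(\lambda)\ge\beta\min\{\lambda,\sqrt\theta\}\quad\text{for all }\lambda\ge6e\,,\qquad\text{where }\beta=c_1\sqrt{\theta d}\,.
\end{equation}

\emph{Step 2: Two paths.} Fix $\lambda\ge6e$ and put $\kappa=\min\{1,\lambda/\sqrt\theta\}$. By the normal form of skew-symmetric matrices, there is a linear $\Sigma\colon\R^d\to\R^m$ with $\norm\Sigma\le1$ and $\Sigma^*\Omega\Sigma=-\theta J$. Take $Z,Z'$ as in Lemma~\ref{lem:gauss}, and an independent centered Gaussian vector $\bar U$ with covariance $I-\kappa^2\Sigma\Sigma^*$. Let $t_1=200/d$, so that $t_2\le20/\sqrt d$. For $l=1,2$ and $0\le r\le t_l$ define
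\[
 Z^1_r=\exp(rJ)Z\,,\qquad Z^2_r=Z\cos r+Z'\sin r\,,\qquad U^l_r=\bar U+\kappa\Sigma Z^l_r\,.
\]
Each $U^l_r$ is standard Gaussian in $\R^m$. With dots denoting derivatives in $r$, set
\[
 b=200\kappa^2\theta\,,\qquad\Delta_l=\frac1b\int_0^{t_l}\ip{w(U^l_r),\dot U^l_r}\,dr\,,\qquad
 q_l=\bigl(\E\min\{4,\Delta_l^2\}\bigr)^{1/2} .
\]
We claim that $\max\{q_1,q_2\}>1/5$. The function $f(z)=F(\bar U+\kappa\Sigma z)+\kappa\ip{\Omega\bar U,\Sigma z}$ has the gradient
\[
 \nabla f(z)=\kappa\Sigma^*w(\bar U+\kappa\Sigma z)+\kappa^2\theta Jz\,.
\]
Since $\ip{JZ^1_r,\dot Z^1_r}=\norm Z^2$ and $\ip{JZ^2_r,\dot Z^2_r}=\ip{JZ,Z'}$, integration along the paths gives
\[
 \frac{f(Z^1_{t_1})-f(Z)}b=\frac{\norm Z^2}d+\Delta_1\,,\qquad
 \frac{f(Z^2_{t_2})-f(Z)}b=\frac{t_2\ip{JZ,Z'}}{200}+\Delta_2\,.
\]
The term $t_2\ip{JZ,Z'}/200$ has $L^2$ norm at most $1/10$. The number $\E\exp(i\norm Z^2/d)=(1-2i/d)^{-d/2}$ has modulus at most $1$ and argument in $[\pi/4,1]$. Hence $\exp(i\norm Z^2/d)-1$ has $L^2$ norm at least $(2-\sqrt2)^{1/2}>3/4$. Apply Lemma~\ref{lem:gauss} to $\phi=\exp(if/b)$ conditionally on $\bar U$, and take expectations. The triangle inequality in $L^2$ then gives
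\[
 \tfrac34-q_1\le\sqrt3\,\bigl(\tfrac1{10}+q_2\bigr)\,.
\]
This is impossible if $q_1,q_2\le1/5$, which proves the claim.

\emph{Step 3: Estimates along the paths.} Let $\mathcal S$ be the event that $\norm{\bar U}^2\le1600m$ and $\norm Z^2+\norm{Z'}^2\le1600d$. By Markov's inequality, $\Prob(\mathcal S^c)\le1/400$. On $\mathcal S$ both paths stay in $\Ball$. For every Borel vector field $\xi$ and $l=1,2$,
\begin{equation}\label{eq:occ}
 \E\Bigl[\one_{\mathcal S}\int_0^{t_l}\abs{\ip{\xi(U^l_r),\dot U^l_r}}\,dr\Bigr]
 \le\ell\;\E\bigl[\one_\Ball(U)\norm{\xi(U)}\bigr]\,,\qquad\ell=\frac{8000\kappa}{\sqrt d}\,.
\end{equation}
For $l=1$ this holds because $\norm{\dot U^1_r}\le40\kappa\sqrt d$ on $\mathcal S$. For $l=2$, bound $\one_{\mathcal S}$ by $\one_\Ball(U^2_r)$ and use that $\dot Z^2_r$ is standard Gaussian and independent of $U^2_r$.

Let $\chi(u)=h(\norm{w(u)})$, where $h$ vanishes on $[0,\lambda/2]$, equals $1$ on $[\lambda,\infty)$, and is affine in between. Then $\chi$ is Lipschitz and vanishes on $\good$. Almost everywhere,
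\[
 \norm{\nabla\chi}\le48\lambda^{-2}\norm w\,\one\{\norm w\le\lambda\}\,.
\]
Each $U^l_r$ has a density. By Fubini's theorem, the chain rule for $\chi(U^l_r)$ therefore holds almost surely for almost all $r$. If $\norm{w(U^l_r)}>\lambda$ for some $r$, then $\chi(U^l_0)$ and the variation of $\chi$ along the path add up to at least $1$. So \eqref{eq:occ} with $\xi=\nabla\chi$ gives
\[
 \Prob\Bigl(\mathcal S\cap\bigl\{\max_r\norm{w(U^l_r)}>\lambda\bigr\}\Bigr)\le p+48\,\ell\lambda^{-2}\,\mathfrak m(\lambda)\,.
\]
On the rest of $\mathcal S$ we use $\min\{4,\Delta_l^2\}\le2\abs{\Delta_l}$ and \eqref{eq:occ} with $\xi=w\,\one\{\norm w\le\lambda\}$. For an index $l$ with $q_l>1/5$ we obtain
\[
 \frac1{25}\le4\Bigl(\frac1{400}+p+\frac{48\,\ell\,\mathfrak m(\lambda)}{\lambda^2}\Bigr)+\frac{2\ell\,\mathfrak m(\lambda)}b\,.
\]
Since $p\le1/200$ and $\lambda^2\ge\kappa^2\theta$, it follows that $\mathfrak m(\lambda)\ge c_1\kappa\theta\sqrt d$. This is \eqref{eq:scale}.

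\emph{Step 4: Summation over scales.} Put $\lambda_0=6e/\beta$. The proposition follows from
\begin{equation}\label{eq:l0}
 \lambda_0\ge\sqrt\theta\exp(-2p/\beta)\,.
\end{equation}
If $6e\ge\sqrt\theta$, then $6e\ge\mathfrak m(6e)\ge\beta\sqrt\theta$ and \eqref{eq:l0} holds. Otherwise \eqref{eq:scale} with $\lambda=\sqrt\theta$ shows $\beta\le1$, so that $\lambda_0\ge6e$. We may assume $\lambda_0<\sqrt\theta$. For $\lambda\in[\lambda_0,\sqrt\theta]$,
\[
 \E\bigl[\norm{w(U)}\,\one\{U\in\Ball\setminus\good,\ \norm{w(U)}\le\lambda\}\bigr]\ge\beta\lambda-3e\ge\beta\lambda/2\,.
\]
Integrate over this interval against $d\lambda/\lambda^2$. Because $t\int_t^\infty\lambda^{-2}\,d\lambda=1$ for $t>0$, the left-hand side contributes at most $\Prob(U\in\Ball\setminus\good)\le p$. Hence $\frac\beta2\log(\sqrt\theta/\lambda_0)\le p$, which is \eqref{eq:l0}.
\end{proof}

\subsection{Consequences for Tikhonov regularization}

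Let $\V\subseteq\Y$ be a subspace of dimension $m$, identified with $\R^m$, and let $Q$ be the orthogonal projection onto $\V$. For $\tau>0$ let $\nu_\tau$ be the law of $\tau U$ conditioned on $U\in\Ball$.

\begin{theorem}[Limits of compensation]\label{thm:lower}
Let $T$ satisfy \eqref{eq:T}, let $\reg$ be any regularizer, and let $0\le p\le1/200$. Suppose that for all $y$ in a Borel set of $\nu_\tau$-measure at least $1-p$, some minimizer $z$ of $\tik_y$ satisfies $\norm{Q\Ao_nz-Ty}\le e$. Then:
\begin{enumerate}[label=(\alph*)]
\item $e\ge c\,\tau\theta\sqrt d\,\exp(-Cp/\sqrt{\theta d})$.
\item If $\Ao_n$ is linear, $\reg$ is convex, $m=d$ and $T=I+\theta J$, then $e\ge c\,\tau\theta\sqrt d$.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $g(y)=\inf_z\tik_y(z)$ is finite on $\V$. Moreover,
\[
 \psi(y)=\tfrac12\norm y^2-g(y)=\sup_z\bigl\{\ip{y,Q\Ao_nz}-\tfrac12\norm{\Ao_nz}^2-\reg(z)\bigr\}
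\]
is convex, and $Q\Ao_nz\in\partial\psi(y)$ for every minimizer $z$ of $\tik_y$. Proposition~\ref{prop:rigid}, applied to $\tau^{-2}\psi(\tau\,\cdot)$, gives (a).

In (b), $\tik_y(z)$ is jointly convex in $(y,z)$, so $g$ is convex. For a minimizer $z$ of $\tik_y$ and all $y'\in\V$,
\[
 g(y')\le g(y)+\ip{y-Q\Ao_nz,y'-y}+\tfrac12\norm{y'-y}^2 .
\]
Hence $\partial g(y)=\{y-Q\Ao_nz\}$. On the given set, the convex function $\frac12\norm\cdot^2+g/\theta$ thus has a subgradient within $e/\theta$ of $(I-J)y$. We rescale as before and apply Proposition~\ref{prop:rigid} to the map $I-J$, for which \eqref{eq:T} holds with $1$ in place of $\theta$. This gives $e/\theta\ge c\,\tau\sqrt d$.
\end{proof}

For linear operators we apply the theorem with $T\Ao x=Q\Ao_nx$. Then $Q\Ao_nz-T\Ao x=Q\Ao_n(z-x)$, and we obtain a lower bound for the reconstruction error.

\begin{corollary}[Optimality of the root-exponential rate]\label{cor:sharp}
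Let $d$ be even, $\varepsilon\in(0,1]$ and $p\in[0,1/200]$. Let $\X_n=\X=\Y=\R^d$, let $\M$ be the unit ball, $\Ao=I$, $\Ao_n=I+\varepsilon J$, and $\mu=\nu_\tau$ with $\tau=1/(80\sqrt d)$. Then Assumptions~\ref{ass} and \ref{ass:rate} hold with $D=L=2$ and $\omega(t)\le t$. Already for $\delta=0$, every regularizer satisfies
\[
 \err(\reg,\Ao_n,\mu)\ge c\,\varepsilon\exp\bigl(-Cp/\sqrt{\varepsilon d}\bigr)\,,
\]
and every convex regularizer satisfies $\err(\reg,\Ao_n,\mu)\ge c\,\varepsilon$.
\end{corollary}

\begin{proof}
A volume comparison gives $\cov(r)\le(1+4/r)^d\le(6/r)^d$ for $r\le2$, and the other assumptions are immediate. Apply Theorem~\ref{thm:lower} with $T=\Ao_n$ and $\theta=\varepsilon$, using $\norm{\Ao_n}\le2$.
\end{proof}

\section{Application to ill-posed linear problems}\label{sec:ill}

\subsection{Optimal rates}

Let $a,s>0$, and let $\Ao\colon\X\to\Y$ be linear, compact and injective, with singular values $\sigma_1\ge\sigma_2\ge\dots$ satisfying $\sigma_j\asymp j^{-a}$. By means of the singular vectors we identify $\X$ with $\ell^2$ and regard it as a closed subspace of $\Y$. Then $\Ao\ee_j=\sigma_j\ee_j$ for the unit vectors $\ee_j$. The signal class is the ellipsoid
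\[
 \M=\Bigl\{x\in\ell^2\Bigm|\sum_{j\ge1}j^{2s}x_j^2\le1\Bigr\}\,,
\]
which corresponds to a H\"older source condition \cite{engl}. In this section, the constants implied by $\lesssim$ and $\asymp$ depend only on $a$, $s$ and the constants in $\sigma_j\asymp j^{-a}$.

Let $\mu$ range over the Borel probability measures on $\M$, and $\Ao_n$ over the linear operators $\X\to\Y$ with $\norm{\Ao_n-\Ao}\le\varepsilon$. Writing $\err$ for $\err(\reg,\Ao_n,\mu)$, define
\[
 \Err_{\rm fix}=\sup_\mu\,\inf_\reg\,\sup_{\Ao_n}\,\err\,,\qquad
 \Err_{\rm cvx}=\sup_{\mu,\Ao_n}\,\inf_{\reg\text{ convex}}\err\,,\qquad
 \Err_{\rm all}=\sup_{\mu,\Ao_n}\,\inf_\reg\,\err\,.
\]
In all three cases the regularizer may depend on $\Ao$, $\mu$, $\varepsilon$, $\delta$ and $p$.

\begin{theorem}[Optimal rates]\label{thm:main}
Uniformly for $\varepsilon\in(0,1]$, $\delta\in[0,1]$ and $p\in[0,1/200]$,
\begin{align}
 \Err_{\rm fix}&\asymp\delta^{s/(a+s)}+\varepsilon^{s/(a+s)}\,,\label{eq:fix}\\
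 \Err_{\rm cvx}&\asymp\delta^{s/(a+s)}+\varepsilon^{s/a}+\varepsilon\,,\label{eq:cvx}\\
 \Err_{\rm all}&\asymp\delta^{s/(a+s)}+\varepsilon^{s/a}+\varepsilon\,\bigl(1+p^2/\varepsilon\bigr)^{(a-s)/(a+1)}\,.\label{eq:all}
\end{align}
The upper bounds in \eqref{eq:cvx} and \eqref{eq:all} are attained by regularizers that are continuous on a closed ball in a finite dimensional subspace and infinite elsewhere, and for which $\tik_y$ is strongly convex.
\end{theorem}

For fixed $p>0$ the last term in \eqref{eq:all} has the order $\varepsilon^{(s+1)/(a+1)}$. This gives the table in the introduction. Comparing the terms in each line determines the accuracy that the discretization must have.

\begin{corollary}[Required accuracy]
Fix $p\in(0,1/200]$ and let $\delta\to0$. The errors $\Err_{\rm fix}$, $\Err_{\rm cvx}$ and $\Err_{\rm all}$ are of the optimal order $\delta^{s/(a+s)}$ if and only if $\varepsilon=\mathcal O(\delta^\kappa)$, where, respectively,
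\[
 \kappa=1\,,\qquad\kappa=\frac{\max\{a,s\}}{a+s}\,,\qquad\kappa=\frac{\max\{a,\,s(a+1)/(s+1)\}}{a+s}\,.
\]
\end{corollary}

As $s\to\infty$, the second exponent tends to $1$ and the third tends to $0$. The next two subsections prove Theorem~\ref{thm:main}.

\subsection{Proof of the upper bounds}

For \eqref{eq:fix}, let $\reg$ vanish on $\M$ and be infinite elsewhere. Minimizers $z$ exist by compactness and satisfy $\norm{\Ao_nz-y}\le\varepsilon+\delta$. Hence $\norm{\Ao(z-x)}\le2(\varepsilon+\delta)$, and H\"older's inequality gives $\norm{z-x}\lesssim(\varepsilon+\delta)^{s/(a+s)}$.

We turn to \eqref{eq:cvx} and \eqref{eq:all}. Fix $\mu$ and $\Ao_n$, and write $E=\Ao_n-\Ao$. A small constant $c_0>0$ will be chosen in Step 1. If $\varepsilon>c_0$, the regularizer with domain $\{0\}$ suffices. Otherwise let $m_1=2^{l_1}\ge1$ be the largest power of two with $\varepsilon m_1^a\le c_0$ and $\delta m_1^{a+s}\le1$. Then
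\begin{equation}\label{eq:m1}
 \varepsilon m_1^{a-s}\lesssim m_1^{-s}\lesssim\delta^{s/(a+s)}+\varepsilon^{s/a}\,.
\end{equation}
Let $\V$ be the span of $\ee_1,\dots,\ee_{m_1}$, and let $P$ be the orthogonal projection onto $\V$. Powers of $\Ao$ are taken on $\V$, where $\Ao$ is positive definite and $\norm{\Ao^{-1}}\lesssim m_1^a$. On $\V$ set
\[
 \Lambda=PE\Ao^{-1}\,,\qquad\Bo=P\Ao_n=(I+\Lambda)\Ao=\Ao(I+\Ao^{-1}PE)\,.
\]

\emph{Step 1: A triangular splitting.} We split $\Lambda$ into a symmetric part and a part that does not map low to high frequencies. For $0\le l\le l_1$ let $Q_l$ project onto the coordinates $2^{l-1}<j\le2^l$. Write $Q_{\le l}=Q_0+\dots+Q_l$ and $Q_{\le-1}=0$. Then $\norm{\Lambda Q_{\le l}}\lesssim\varepsilon2^{al}$. Define
\[
 S=\sum_{i>l}\bigl(Q_i\Lambda Q_l+Q_l\Lambda^*Q_i\bigr)\,,\qquad W=\Lambda-S\,.
\]
The operator $S$ is symmetric, and $\norm{Q_i\Ao^{1/2}S\Ao^{1/2}Q_l}\lesssim\varepsilon2^{-a\abs{i-l}/2}$. By Schur's test,
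\begin{equation}\label{eq:S}
 -C_1\varepsilon\Ao^{-1}\le S\le C_1\varepsilon\Ao^{-1}\,,
\end{equation}
with $C_1$ independent of $c_0$. We fix $c_0$ so small that $(2C_1+1)\varepsilon\norm{\Ao^{-1}}\le1/4$. Then $\norm S\le1/4$, the operator $\Bo$ is invertible, and $\norm{\Bo^{-1}u}\le2\norm{\Ao^{-1}u}$ on $\V$.

From $WQ_l=Q_{\le l}\Lambda Q_l-Q_{\le l-1}\Lambda^*Q_l$ we get
\begin{equation}\label{eq:W}
 WQ_l=Q_{\le l}WQ_l\,,\qquad\norm{WQ_l}\lesssim\varepsilon2^{al}\,.
\end{equation}
Let $x\in\M$, $u=\Ao Px$ and $\xi_l=2^{sl}\norm{Q_lx}$, so that $\sum\xi_l^2\lesssim1$. For $-1\le l_0\le l_1$, \eqref{eq:W} yields
\[
 \norm{Q_i\Ao^{-1}W(u-Q_{\le l_0}u)}\lesssim\varepsilon\sum_{l\ge i,\ l>l_0}2^{-a(l-i)}\,2^{(a-s)l}\xi_l\,.
\]
Young's convolution inequality, with an empty maximum read as $0$, gives
\begin{equation}\label{eq:tail}
 \norm{\Ao^{-1}W(u-Q_{\le l_0}u)}\lesssim\varepsilon\max_{l_0<l\le l_1}2^{(a-s)l}\,.
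\end{equation}

\emph{Step 2: From potentials to regularizers.} Let $\psi\in C^1(\V)$ satisfy $\Lip(\nabla\psi-I)\le1/2$, and put
\begin{equation}\label{eq:reg2}
 \reg(z)=\psi^*(\Bo z)-\tfrac12\norm{\Ao_nz}^2\qquad\text{for }z\in\V\,.
\end{equation}
The map $\Gamma=\Ao_n\Bo^{-1}=I+(I-P)E\Bo^{-1}$ from $\V$ to $\Y$ has norm at most $2$, and $\Gamma^*$ is the identity on $\V$. We have
\[
 \tik_y(z)=\psi^*(\Bo z)-\ip{\Bo z,\Gamma^*y}+\tfrac12\norm y^2 .
\]
This functional is strongly convex on $\V$, with the unique minimizer $z=\Bo^{-1}\nabla\psi(\Gamma^*y)$. Restrict $\reg$ to a ball that contains these minimizers for all $\norm y\le\sigma_1+1$, and add a constant to make it non-negative. This gives a regularizer of the stated kind with the same minimizers.

For $x\in\M$, $u=\Ao Px$ and $y$ as in \eqref{eq:ip}, we have $\norm{\Gamma^*y-u}\le2\norm{y-u}\lesssim m_1^{-a-s}$. Also $Px=\Bo^{-1}(u+\Lambda u)$ and $\norm{x-Px}\le m_1^{-s}$. Therefore
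\begin{equation}\label{eq:red}
 \norm{z-x}\lesssim m_1^{-s}+\norm[\big]{\Ao^{-1}\bigl(\nabla\psi(u)-u-\Lambda u\bigr)}\,.
\end{equation}

\emph{Step 3: The convex regularizer.} Take $\psi(u)=\frac12\ip{\Psi u,u}$ with $\Psi=I+S-(C_1+1)\varepsilon\Ao^{-1}$. By \eqref{eq:S} we have $\frac34I\le\Psi\le I-\varepsilon\Ao^{-1}$, and so $\Psi^{-1}\ge2I-\Psi\ge I+\varepsilon\Ao^{-1}$. For $z\in\V$ and $\zeta=\Bo z$,
\[
 \norm{\Ao_nz}^2\le\norm\zeta^2+4\varepsilon^2\norm{\Ao^{-1}\zeta}^2\le\norm\zeta^2+\varepsilon\ip{\Ao^{-1}\zeta,\zeta}\le2\psi^*(\zeta)\,.
\]
Thus \eqref{eq:reg2} is a non-negative quadratic form, and hence convex. Moreover,
\[
 \nabla\psi(u)-u-\Lambda u=-Wu-(C_1+1)\varepsilon Px\,.
\]
By \eqref{eq:tail} with $l_0=-1$ and by $\norm{\Ao^{-1}Px}\lesssim\max\{1,m_1^{a-s}\}$, the last term in \eqref{eq:red} is $\lesssim\varepsilon\max\{1,m_1^{a-s}\}$. With \eqref{eq:m1} this proves the upper bound in \eqref{eq:cvx}, for every $x\in\M$.

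\emph{Step 4: The non-convex regularizer.} Let $c_2>0$ be a small constant. If $s\le a$ or $\varepsilon>c_2p^2$, the upper bound in \eqref{eq:all} follows from Step 3. Otherwise let $m_0=2^{l_0}\ge1$ be the largest power of two with $m_0\le m_1$ and $\varepsilon m_0^{a+1}\le c_2p^2$.

We apply Proposition~\ref{prop:grad} in the space $\V_0=Q_{\le l_0}\V$. Take $K=\Ao Q_{\le l_0}\M$, the corresponding image $\nu$ of $\mu$, and $v(u)=Wu$. By \eqref{eq:W}, $v$ takes values in $\V_0$, and for $u,u'\in K$ with $\norm{u-u'}\le t$,
\[
 \norm{v(u)-v(u')}\lesssim\varepsilon\sum_{l\ge0}2^{al}\min\{t,2^{-(a+s)l}\}\lesssim\varepsilon\,t^{s/(a+s)}\,.
\]
So \eqref{eq:eta} holds with $\eta_j\asymp\varepsilon r_j^{s/(a+s)}$. With $D=2\sigma_1$ and $k=\lceil(a+s)l_0\rceil$ we obtain
\[
 r_k\asymp m_0^{-a-s}\,,\qquad\eta_k\lesssim\varepsilon m_0^{-s}\,,\qquad\Theta\lesssim\varepsilon m_0^a\,.
\]
The set $K$ is an ellipsoid with semi-axes $\sigma_jj^{-s}\gtrsim r_k$ for $1\le j\le m_0$. A volume comparison gives $\cov(r_k/4)\le\prod_{j\le m_0}C(m_0/j)^{a+s}$, and hence $H\lesssim m_0$. Consequently $\Theta H\lesssim\varepsilon m_0^{a+1}\le c_2p^2$. For small $c_2$ and large $N$ we have $p_{k,N}\le p$.

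Some outcome of the construction therefore gives $F\in C^1(\V_0)$ with $\Lip(\nabla F)\le1/4$ and $\norm{\nabla F-v}\le\eta_k$ on a set of $\nu$-measure at least $1-p$. The potential
\[
 \psi(u)=\tfrac12\ip{u+Su,u}+F(Q_{\le l_0}u)
\]
is admissible in Step 2. For $u=\Ao Px$ and $u_0=Q_{\le l_0}u$,
\[
 \nabla\psi(u)-u-\Lambda u=\bigl(\nabla F(u_0)-v(u_0)\bigr)-W(u-u_0)\,.
\]
The first term lies in $\V_0$, where $\Ao^{-1}$ has norm $\lesssim m_0^a$. For the second term we use \eqref{eq:tail} and $s>a$. By \eqref{eq:red},
\[
 \norm{z-x}\lesssim m_1^{-s}+\varepsilon m_0^{a-s}
\]
for all $x$ in a set of $\mu$-measure at least $1-p$. If $m_0=m_1$, we conclude by \eqref{eq:m1}. Otherwise $m_0\asymp(1+p^2/\varepsilon)^{1/(a+1)}$. This proves the upper bound in \eqref{eq:all}.\qed

\subsection{Proof of the lower bounds}

In the first three examples, $\mu$ is uniform on two signals. Since $p<1/2$, both signals have to be recovered. Note that $\Err_{\rm all}\le\min\{\Err_{\rm cvx},\Err_{\rm fix}\}$.

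\emph{Noise.} For $\delta>0$ let $j$ be minimal with $\sigma_jj^{-s}\le\delta$. Both signals $\pm j^{-s}\ee_j$ are compatible with $y=0$. Hence $\Err_{\rm all}\ge j^{-s}\gtrsim\delta^{s/(a+s)}$.

\emph{Loss of a singular direction.} Let $j$ be minimal with $\sigma_j\le\varepsilon$, and let $\Ao_nz=\Ao z-\sigma_jz_j\ee_j$. The exact data of $\pm j^{-s}\ee_j$ are orthogonal to the range of $\Ao_n$ and give the same Tikhonov functional. Hence $\Err_{\rm all}\ge j^{-s}\gtrsim\varepsilon^{s/a}$.

\emph{One regularizer for two operators.} Let $j\ge2$ be minimal with $\sigma_jj^{-s}<\varepsilon/2$, and put
\[
 h=\tfrac12j^{-s}\,,\qquad x^\pm=\tfrac12\ee_1\pm h\ee_j\,,\qquad\Ao^\pm z=\Ao z\pm\varepsilon z_1\ee_j\,.
\]
For a common regularizer, let $\tik^\pm$ be the functional with operator $\Ao^\pm$ and data $\Ao x^\pm$. On the domain of the regularizer,
\[
 \tik^+(z)-\tik^-(z)=2\sigma_jz_j(\varepsilon z_1-\sigma_jh)\,.
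\]
Suppose that minimizers $z^\pm$ satisfy $\norm{z^\pm-x^\pm}\le h/2$. Then $\varepsilon z_1^\pm\ge\varepsilon/4>\sigma_jh$ and $z_j^+>0>z_j^-$. This gives the contradiction
\[
 \tik^-(z^-)\le\tik^-(z^+)<\tik^+(z^+)\le\tik^+(z^-)<\tik^-(z^-)\,.
\]
Hence $\Err_{\rm fix}\ge h/2\gtrsim\varepsilon^{s/(a+s)}$.

\emph{Skew perturbation of a frequency band.} Let $d$ be even with $\varepsilon d^a\lesssim1$. Let $\V$ be the span of the $\ee_j$ with $d<j\le2d$, and let $Q$ be the projection onto $\V$. Choose $\theta\asymp\varepsilon d^a$ with $\theta\le1$ and $\theta\sigma_{d+1}\le\varepsilon$. Put
\[
 \Ao_n=\Ao+\theta JQ\Ao\,,\qquad T=I+\theta J\,,\qquad\tau=\frac{\sigma_{2d}\,(2d)^{-s}}{80\sqrt d}\,.
\]
Then $\norm{\Ao_n-\Ao}\le\varepsilon$, and the image $\mu$ of $\nu_\tau$ under $\Ao^{-1}$ is supported in $\M\cap\V$. For $x\in\V$ and $z\in\X$,
\[
 \norm{Q\Ao_nz-T\Ao x}=\norm{TQ\Ao(z-x)}\le2\sigma_{d+1}\norm{z-x}\,.
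\]
By Theorem~\ref{thm:lower}(a), every regularizer satisfies
\[
 \err(\reg,\Ao_n,\mu)\gtrsim\varepsilon d^{a-s}\exp\bigl(-Cp/\sqrt{\theta d}\bigr)\,.
\]
Take $d=2\lceil(1+p^2/\varepsilon)^{1/(a+1)}\rceil$. Then $\varepsilon d^{a+1}\asymp\varepsilon+p^2\lesssim1$, so this choice is admissible and $p/\sqrt{\theta d}\lesssim1$. We obtain the last term in \eqref{eq:all}. Finally, $d=2$ and Theorem~\ref{thm:lower}(b) give $\Err_{\rm cvx}\gtrsim\varepsilon$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusion}\label{sec:conclusion}

Discrete NETT admits regularizers that depend on the discretization and that are non-convex. We have shown that each of these two freedoms can lower the accuracy required of the forward operator. For linear problems with polynomially decaying singular values on Sobolev ellipsoids, we have determined the gain up to constants. On finite dimensional classes with Lipschitz stability, a polylogarithmic accuracy in the noise level suffices to recover the discretized signal with high probability. In our worst-case examples, the gain from non-convexity requires a small exceptional set of signals.

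The results describe what the best regularizer can achieve for the least squares discrepancy. The lower bounds are proved for failure probabilities up to $1/200$, and no constants have been optimized. The training set in Corollary~\ref{cor:rate} is exponentially large in $d$, and we give no bound on the size of the networks in Remark~\ref{rem:net}. Whether standard architectures and training losses reach these rates remains open.

\end{document}
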